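# Gaussian Approximation in Total Variation for the Square Root of the Empirical Density of an Ergodic Diffusion

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider the empirical density $f_t$ of a stationary, ergodic, one-dimensional diffusion with continuous coefficients, positive diffusion coefficient and invariant density $f$. If the limiting variances are finite, then $\sqrt t(f_t/f-1)$ is known to converge weakly, uniformly on compact intervals. Under the same condition we prove that $2\sqrt t(\sqrt{f_t/f}-1)$ converges to the same Gaussian limit in total variation on every compact interval. We determine the total variation distance up to absolute constants, for every time and every compact interval, in terms of the coefficients. This gives a necessary and sufficient condition for the best possible rate $t^{-1/2}$ on a fixed interval, and a necessary and sufficient condition for the approximation to hold on intervals that grow with time. For the untransformed empirical density we obtain a rate of weak convergence and a Berry–Esseen bound for the uniform error on compact intervals.

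*Mathematics Subject Classification:* 60J60, 60J55, 60F17, 62G05.

*Keywords and Phrases:* Ergodic diffusions, empirical density, total variation, Berry–Esseen bound, Ray–Knight theorems.

## 1 Introduction

An ergodic diffusion on the line spends its time in such a regular way that its empirical measure has a continuous density. We consider a stationary, ergodic solution of

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t, \tag{1.1}$$

with invariant density $f$, and we write $f_t$ for the density of the empirical measure of $\{X_s:s\le t\}$. The continuous-time kernel estimators of $f$, of its derivatives and of the drift that are studied in [16] are all functionals of $f_t$. Their behaviour is therefore governed by the law of this random curve.

The central result of Van Zanten [16, theorem 3.2] is that, under two integrability conditions $C_1$ and $C_2$, the random maps

$$G_t=\sqrt t\,(f_t/f-1)$$

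converge weakly to a Gaussian random map $G$, uniformly on every fixed compact interval. A result of this type for a smaller class of equations is due to Kutoyants [9]. Van der Vaart and Van Zanten [15] removed $C_1$ and showed that $C_2$, which says that $G$ has finite variances, is necessary and sufficient. They work with general regular diffusions, and they also characterize the weak convergence of $\sqrt t(f_t-f)$ on the whole state space. Under a mean reversion condition, Aeckerle-Willems and Strauch [1, 2] proved concentration inequalities for the uniform error and a Donsker theorem for the kernel estimator. Related results are the Edgeworth expansion of Kutoyants and Yoshida [10] for a single empirical moment, and the asymptotic equivalence of the diffusion experiment to a Gaussian one, proved by Dalalyan and Reiß [4]. To our knowledge, the existing results about $f_t$ give neither a sharp rate in the functional limit theorem nor convergence in a stronger sense than the weak one.

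In this paper we obtain both. The maps $G_t$ themselves cannot converge in total variation, because on a nondegenerate interval their laws are singular with respect to that of $G$ (see corollary 3.3). The obstacle disappears if we pass to

$$R_t=2\sqrt t\,\Big(\sqrt{f_t/f}-1\Big), \tag{1.2}$$

from which $G_t$ is recovered as $R_t+R_t^2/(4\sqrt t)$. Let $d_t(I)$ be the total variation distance between the laws of $R_t$ and $G$ on the space $C(I)$ of continuous functions on $I$. Under the model assumptions of section 2 and condition $C_2$, we prove that

$$c\min\{1,\Delta_t(I)\}\le d_t(I)\le C\min\{1,\Delta_t(I)\} \tag{1.3}$$

for all $t>0$ and all compact intervals $I$ (see theorem 3.1). Here $\Delta_t(I)$ is explicit, and the constants $c,C>0$ depend neither on $t$, nor on $I$, nor on the diffusion.

For fixed $I$ the distance tends to $0$, which implies the theorem of [16]. Its order is $t^{-1/2}$ precisely when a mean hitting time is square integrable (see corollary 3.2). Since the constants are absolute, $I$ may also depend on $t$. For the Ornstein–Uhlenbeck process with standard normal invariant law, the approximation holds on $|x|\le\sqrt{(2-\delta)\log t}$ for every $\delta\in(0,2)$, and it fails on $|x|\le\sqrt{2\log t}$ (see example 3.5).

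The square root is the classical variance-stabilizing transformation in density estimation, see Nussbaum [12]. Our upper bound starts from the description of local times by squared Bessel processes. We use it in a form that goes back to Ray [13] and Biane and Yor [3]; Brownian local time at a fixed time was treated by Leuridan [11]. We also use that excursion lengths are mixtures of exponential variables (cf. Knight [8]). The lower bound rests on an exponential inequality of the kind used by Donsker and Varadhan [5]. For sums of independent random variables, two-sided bounds in the central limit theorem can be found in Hall [6].

## 2 Model assumptions

The state space is an open interval $(l,r)$, on which $b$ and $\sigma$ are continuous and $\sigma>0$. Fix $x_0\in(l,r)$. We assume that the function

$$x\mapsto\frac1{\sigma^2(x)}\exp\Big(2\int_{x_0}^x\frac{b(y)}{\sigma^2(y)}\,dy\Big)$$

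is integrable, and we let $f$ be the probability density proportional to it. The corresponding measure and distribution function are $\mu$ and $F$. We also assume that the scale function

$$S(x)=\int_{x_0}^x\frac{dy}{\sigma^2(y)f(y)} \tag{2.1}$$

maps $(l,r)$ onto $\mathbb R$. These are the usual conditions for positive recurrence. Equation (1.1) then has a weak solution that is unique in law and stays in $(l,r)$. We take $X_0$ with law $\mu$, so that $X$ is stationary and reversible. For the standard facts about one-dimensional diffusions we refer to [7] and [14].

The empirical density $f_t$ is the continuous random function for which

$$\frac1t\int_0^t g(X_s)\,ds=\int g(x)f_t(x)\,dx$$

for all measurable $g\ge0$.

## 3 Main results

We need one integrability condition, for which we keep the name it has in [16]:

$$C_2:\qquad\int_l^r F^2(1-F)^2\,dS<\infty .$$

Under $C_2$ there is a continuous, zero-mean Gaussian random map $G$ with

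$$E\,G(x)G(y)=4\int_l^r(1_{(x,r)}-F)(1_{(y,r)}-F)\,dS. \tag{3.1}$$

This is the limit in theorem 3.2 of [16]. If $C_2$ fails, the variances in (3.1) are infinite.

Let $I=[x_-,x_+]\subset(l,r)$ be a compact interval, possibly a single point. We associate with it the numbers

$$L=S(x_+)-S(x_-),\qquad k=\int_I F(1-F)\,dS,\qquad v^2=v_-^2+v_+^2,$$

where $v_-^2=\int_l^{x_-}F^2\,dS$ and $v_+^2=\int_{x_+}^r(1-F)^2\,dS$. Under $C_2$ we have $0<v<\infty$. We also need the expected time $h(x)$ that the diffusion takes to reach $I$ from $x$. It vanishes on $I$, and

$$h(x)=2\int_x^{x_-}F\,dS\quad(x<x_-),\qquad h(x)=2\int_{x_+}^x(1-F)\,dS\quad(x>x_+).$$

By Fubini's theorem, $\int h\,d\mu=2v^2$. Now define $\Delta_t(I)=\Delta_1+\Delta_2+\Delta_3$, where

$$\Delta_1=\sqrt{\frac Lt},\qquad \Delta_2=\frac{k}{v\sqrt t},\qquad \Delta_3=\frac1{v^2}\int h\,\min\Big\{1,\frac{h}{v\sqrt t}\Big\}\,d\mu . \tag{3.2}$$

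Finally, let

$$d_t(I)=\sup_A\big|P(R_t|_I\in A)-P(G|_I\in A)\big|,$$

where $A$ ranges over the Borel subsets of $C(I)$.

**Theorem 3.1.** *There are absolute constants $c,C>0$ with the following property. For every diffusion as in section 2 that satisfies $C_2$, every compact interval $I\subset(l,r)$ and every $t>0$,*

$$c\min\{1,\Delta_t(I)\}\le d_t(I)\le C\min\{1,\Delta_t(I)\}.$$

*In particular, for compact intervals $I_t$ we have $d_t(I_t)\to0$ if and only if $\Delta_t(I_t)\to0$.*

The proof occupies sections 4.1–4.4. Each term in (3.2) has its own origin. The first one is small when $f_t/f$ is close to $1$ throughout $I$. The second one comes from the identity $\int f_t=1$, which confines $\sqrt{f_t/f}$ to a sphere in $L^2(\mu)$, whereas the Gaussian approximation corresponds to a tangent plane. The third one is a Lindeberg ratio for the excursions away from $I$.

For a fixed interval the theorem takes the following form.

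**Corollary 3.2.** *Suppose that $C_2$ holds and fix a compact interval $I\subset(l,r)$. Then $d_t(I)\to0$ and $\liminf\sqrt t\,d_t(I)>0$ as $t\to\infty$. Moreover, $d_t(I)=O(t^{-1/2})$ if and only if*

$$C_3:\qquad\int h^2\,d\mu<\infty .$$

*Condition $C_3$ does not depend on the choice of $I$.*

*Proof.* The terms $\Delta_1$ and $\Delta_2$ are multiples of $t^{-1/2}$, and $\Delta_3\to0$ by dominated convergence. By monotone convergence, $\sqrt t\,\Delta_3$ increases to $v^{-3}\int h^2d\mu\in(0,\infty]$. The functions $h$ of two different intervals differ by a bounded function. $\square$

Next we return to the untransformed maps $G_t$. We write $\|\cdot\|$ for the supremum norm on the interval under consideration. See section 4.5 for the proof.

**Corollary 3.3.** *Suppose that $C_2$ holds, let $I\subset(l,r)$ be a compact interval and let $t>0$. The following statements hold with an absolute constant $C$.*

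*(i) The laws of $G_t$ and $G+G^2/(4\sqrt t)$ on $C(I)$ are at total variation distance at most $C\Delta_t(I)$.*

*(ii) For every $1$-Lipschitz function $\Phi:C(I)\to[-1,1]$,*

$$|E\Phi(G_t)-E\Phi(G)|\le C\Big(\Delta_t(I)+\frac{v^2+L}{\sqrt t}\Big).$$

*(iii) We have*

$$\sup_{z}\big|P(\|G_t\|\le z)-P(\|G\|\le z)\big|\le C\Big(\Delta_t(I)+\frac{v^2+L}{v\sqrt t}\Big).$$

*(iv) If $x_-<x_+$, the laws of $G_t$ and $G$ on $C(I)$ are mutually singular.*

For fixed $I$ and under $C_3$, the bounds in (i)–(iii) are of order $t^{-1/2}$.

**Remark 3.4.** By maximal coupling, $f_t$ and $G$ can be defined on one probability space in such a way that, with probability at least $1-C\Delta_t(I)$,

$$f_t(x)=f(x)\Big(1+\frac{G(x)}{2\sqrt t}\Big)^2\quad\text{for all }x\in I .$$

On this event, every continuous-time kernel estimator of [16] whose window lies in $I$ equals the estimator computed from the right hand side. This holds simultaneously for all kernels, derivatives and bandwidths, and for Banon's drift estimator. We make no claim about the discrete-time estimators of [16].

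In the examples, $\asymp$ means that the ratio of the two sides is bounded away from $0$ and $\infty$.

**Example 3.5.** Let $b(x)=-x/2$ and $\sigma=1$, so that $f$ is the standard normal density. Take $I=[-a,a]$ with $a\ge2$. From $1-F(x)\asymp f(x)/x$ for $x\ge1$ we get

$$v^2\asymp f(a)/a^3,\qquad L\asymp\frac1{af(a)}\asymp\frac1{a^4v^2},\qquad k\asymp\log a .$$

Moreover $h(x)\le2(|x|-a)/a$ outside $I$, so $\int h^2d\mu\le Cv^2/a^2$. Hence $\Delta_2$ is the dominant term, and

$$d_t([-a,a])\asymp\min\big\{1,\ t^{-1/2}a^{3/2}e^{a^2/4}\log a\big\},$$

uniformly in $a\ge2$ and $t>0$.

**Example 3.6.** Let $b(x)=-px/(1+x^2)$ with $p>1/2$, and $\sigma=1$. Then $f$ is proportional to $(1+x^2)^{-p}$, and $C_2$ holds if and only if $p>3/2$. For fixed $I$ we have $h(x)\asymp x^2$ as $|x|\to\infty$. So as $t\to\infty$,

$$d_t(I)\asymp\begin{cases}t^{-(2p-3)/4},&3/2<p<5/2,\\ t^{-1/2}\log t,&p=5/2,\\ t^{-1/2},&p>5/2.\end{cases}$$

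## 4 Proofs

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\gamma$ is the standard normal density. We write

$$\theta=\sqrt t,\qquad\kappa=v/\theta,\qquad\Delta=\Delta_t(I).$$

### 4.1 Preliminaries

We first pass to the natural scale. The process $Y=S(X)$ is a continuous local martingale and a time-changed Brownian motion. Let $m$ be its invariant law and $M$ the distribution function of $m$. Put $J=S(I)=[y_-,y_+]$, an interval of length $L$. We write $E_y$ for expectation when $Y_0=y$.

Let $\ell_t(y)$ be the jointly continuous semimartingale local time of $Y$, normalized as in [14]. By (2.1), the density of $m$ at $Y_s$ is the reciprocal of $d\langle Y\rangle_s/ds$. Hence $\int_0^tg(Y_s)\,ds=\int g\,\ell_t\,dm$ for $g\ge 0$. In particular $\int\ell_t\,dm=t$ and $f_t/f=(\ell_t\circ S)/t$, so that

$$R_t=2\,\eta_t\circ S,\qquad\eta_t=\sqrt{\ell_t}-\theta .$$

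With a two-sided Brownian motion $B$ we can likewise write

$$G=2\,\Gamma\circ S,\qquad\Gamma(y)=\int\big(M(z)-1_{\{z>y\}}\big)\,dB_z .$$

Let $\mathbb P$ and $\mathbb Q$ be the laws of $\eta_t$ and $\Gamma$ on $C(J)$. We use the same symbols for the corresponding expectations. Then

$$d_t(I)=\mathbb Q\,g,\qquad g=(1-d\mathbb P/d\mathbb Q)^+, \tag{4.1}$$

where $d\mathbb P/d\mathbb Q$ is the density of the absolutely continuous part of $\mathbb P$.

Let $\bar m$ be the probability measure on $J$ obtained from $m$ by moving the mass outside $J$ to the nearest endpoint. We decompose every $\eta\in C(J)$ as

$$\eta=vw+\beta,\qquad w=\frac1v\int\eta\,d\bar m,\qquad\int\beta\,d\bar m=0,$$

and put $V=\int\beta^2d\bar m$. Split the integral that defines $\Gamma$ into the parts over $J^c$ and $J$. This shows that under $\mathbb Q$ the variable $w$ is standard normal and independent of $\beta$, and that $\beta$ is distributed as $B-\int B\,d\bar m$. It also gives $\mathbb Q\,\beta(y)^2=\int_J(M(z)-1_{\{z>y\}})^2dz$. Moreover, $\|\beta\|$ is at most the range of $B$ on $J$. Consequently,

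$$\mathbb Q\,V=k,\qquad\mathbb Q\,\beta(y)^2\le L,\qquad\mathbb Q\|\beta\|^2\le CL,\qquad\mathbb Q\,e^{2\|\beta\|/\theta}\le C\ \text{ if }\Delta_1\le1. \tag{4.2}$$

Next we describe the time spent outside $J$. Let $\zeta$ be the first entrance time of $Y$ into $J$, and let $\mathcal K\varphi(y)=E_y\int_0^\zeta\varphi(Y_s)\,ds$. For $y>y_+$ we have

$$\mathcal K\varphi(y)=2\int_{y_+}^\infty(y\wedge z-y_+)\,\varphi(z)\,m(dz), \tag{4.3}$$

and the mirror image of this formula holds for $y<y_-$. So $\mathcal K$ is symmetric with respect to $m$. The function $\mathcal K1$ equals $h\circ S^{-1}$, and we denote it again by $h$.

The semigroup of $Y$ killed at $\zeta$ is self-adjoint on $L^2(m)$, and $\zeta$ is finite almost surely. By the spectral theorem there is a measure $\pi_+$ on $(0,\infty)$, of total mass $m(y_+,\infty)$, such that

$$P(\zeta>s,\ Y_0>y_+)=\int e^{-s/z}\,\pi_+(dz).$$

Define $\pi_-$ in the same way for $Y_0<y_-$, and put $\pi=\pi_-+\pi_+$. Integration over $s$ gives $\int z\,\pi_\pm(dz)=2v_\pm^2$. For $\lambda>0$, set

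$$\psi(y)=E_ye^{-\lambda\zeta},\qquad\Psi_\pm(\lambda)=\int\frac{\lambda\,\pi_\pm(dz)}{1+\lambda z},\qquad\varepsilon(\lambda)=\frac1{2v^2}\int\frac{\lambda z^2}{1+\lambda z}\,\pi(dz).$$

Note that $0<\varepsilon(\lambda)<1$ and $\Psi_+(\lambda)=\lambda\int_{y_+}^\infty\psi\,dm$, and similarly for $\Psi_-$. The Markov property gives $1-\psi=\lambda\mathcal K\psi$. Differentiating (4.3), we obtain the identity of measures

$$\tfrac12\psi''=\psi\cdot(\lambda m-\nu),\qquad\text{where }\ \nu=\lambda\,m|_J+\Psi_-(\lambda)\delta_{y_-}+\Psi_+(\lambda)\delta_{y_+}. \tag{4.4}$$

**Lemma 4.1.** *For every $\lambda>0$,*

$$2v^2\varepsilon(\lambda)\le\int h\min\{1,\lambda h\}\,dm\le4v^2\varepsilon(\lambda).$$

*Moreover, $\Delta_3\ge\frac43\min\{1,\kappa\}$.*

*Proof.* Put $u=\mathcal K\psi=(1-\psi)/\lambda$, so that $0\le u\le h$ and $\lambda u\le1$. Since $\int u\,dm=\int z(1+\lambda z)^{-1}\pi(dz)$, we have $2v^2\varepsilon(\lambda)=\int(h-u)\,dm$. Now $h-u=\lambda\mathcal Ku$, so the symmetry of $\mathcal K$ gives a second expression, $2v^2\varepsilon(\lambda)=\int\lambda hu\,dm$.

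The first inequality follows from $\lambda u\le\min\{1,\lambda h\}$. For the second one, add the two expressions and use $(h-u)+\lambda hu\ge h\min\{1,\lambda h\}$.

Finally, take $\lambda=1/(v\theta)$ and apply Jensen's inequality to the convex function $x\mapsto\lambda x^2/(1+\lambda x)$, which is at most $x\min\{1,\lambda x\}$. This gives $\Delta_3\ge4\kappa/(1+2\kappa)\ge\frac43\min\{1,\kappa\}$. $\square$

**Lemma 4.2.** *For every $\lambda>0$, with $\nu$ as in (4.4),*

$$E\exp\Big(\int\ell_t\,d\nu-\lambda t\Big)\le1 .$$

*Proof.* Let $A_s=\int\ell_s\,d\nu-\lambda s$. By (4.4) and the Itô–Tanaka formula, $e^{A_s}\psi(Y_s)/\psi(Y_0)$ is a positive local martingale. Hence $E\,e^{A_t}\psi(Y_t)/\psi(Y_0)\le1$. Reversing time on $[0,t]$ preserves the law of $Y$ and leaves $\ell_t$ unchanged, so $E\,e^{A_t}\psi(Y_0)/\psi(Y_t)\le1$ as well. Add the two inequalities and use $x+1/x\ge2$. $\square$

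Let $\xi_+(u)$ be the time that $Y$, started at $y_+$, spends above $y_+$ until its local time at $y_+$ exceeds $u$. Define $\xi_-(u)$ analogously. Then

$$E\,e^{-\lambda\xi_\pm(u)}=e^{-u\Psi_\pm(\lambda)}. \tag{4.5}$$

Indeed, the Itô–Tanaka formula shows that

$$\psi(Y_s\vee y_+)\exp\Big(\Psi_+(\lambda)\ell_s(y_+)-\lambda\int_{y_+}^\infty\ell_s\,dm\Big)$$

is a local martingale. It is bounded up to the stopping time in question, so optional stopping applies.

### 4.2 A minorant for the law of the local time

Let $\mathbb W$ be the $\sigma$-finite law on $C(J)$ of a Brownian motion whose value at $y_-$ is distributed according to Lebesgue measure. For a positive function $\phi\in C(J)$, write $\phi_\pm=\phi(y_\pm)$ and define

$$a(\phi)=\frac{2(\min\phi)^2}{\max\phi}\exp\Big(-\frac{3L}{8(\min\phi)^2}\Big),$$

$$T(\phi)=\int_J\phi^2dm+\xi_-(\phi_-^2)+\xi_+(\phi_+^2)+\zeta_1+\zeta_2 .$$

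Here the four random terms are independent, and $\zeta_1,\zeta_2$ have the law of $\zeta$ for the stationary process. In particular $E\zeta_i=2v^2$.

We shall use three classical facts. The first one concerns Brownian motion, and it applies to $Y$ because it is invariant under time changes.

* **The Ray–Knight theorems** ([14], section XI.2). If $Y$ starts at $o$ and is stopped when its local time at $o$ exceeds $u$, then its local times on the two sides of $o$ are independent squared Bessel processes of dimension $0$, started at $u$. If $Y$ starts at $y$ and is stopped when it hits $o$, then its local time, read from $o$ in the direction of $y$, is a squared Bessel process started at $0$. It has dimension $2$ up to $y$ and dimension $0$ beyond $y$.
* **Additivity** ([14], section XI.1). A sum of independent squared Bessel processes is again one. The starting points add up, and so do the dimensions.
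* **Absolute continuity.** On the set of paths that stay positive on $[y,y']$, a Bessel process of dimension $d$ has density
$$\Big(\frac{\phi(y')}{\phi(y)}\Big)^{(d-1)/2}\exp\Big(-\frac{(d-1)(d-3)}8\int_y^{y'}\phi(z)^{-2}dz\Big) \tag{4.6}$$
with respect to a Brownian motion with the same positive starting point. This is Girsanov's theorem combined with Itô's formula for $\log\phi$.

**Lemma 4.3.** *For every measurable $\Phi\ge0$ on $(0,\infty)\times C(J)$,*

$$\int_0^\infty E\,\Phi\big(t,\sqrt{\ell_t}\,|_J\big)\,dt\ \ge\ \int_{\{\phi>0\}}a(\phi)\,E\,\Phi(T(\phi),\phi)\,\mathbb W(d\phi).$$

*Proof.* Put $o=y_-$ and let $T_o$ be the hitting time of $o$. Let $Z^u$ be the sum of three independent local time profiles. The first is that of $Y$ started at $o$ and stopped when its local time at $o$ exceeds $u$. The other two are those of $Y$ started at $U_1$ and at $U_2$ and stopped at $T_o$, where $U_1,U_2$ are independent with law $m$. We first verify that, for measurable $\Theta\ge0$,

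$$\int_0^\infty E[\Theta(\ell_t);\,T_o\le t]\,dt=\int_0^\infty E\,\Theta(Z^u)\,du. \tag{4.7}$$

It suffices to take $\Theta(Z)=\exp(-\int Zq\,dm)$ with $q\ge1$ bounded and continuous. Indeed, the left hand side is finite for $q=1$, and the general case then follows by the monotone class theorem. Let

$$A_s=\int_0^sq(Y_{s'})\,ds',\qquad e(y)=E_ye^{-A_{T_o}},\qquad\mathcal G(y,z)=E_y\int_0^\infty e^{-A_s}\,d_s\ell_s(z).$$

Then $\mathcal G$ is the Green function, with respect to $m$, of the diffusion killed at rate $q$. It is therefore symmetric ([7], section 4.11). By the strong Markov property, $\mathcal G(y,o)=e(y)\mathcal G(o,o)$. So the left hand side of (4.7) equals

$$\int e\,dm\int\mathcal G(o,y)\,m(dy)=\Big(\int e\,dm\Big)^2\mathcal G(o,o).$$

The substitution $u=\ell_s(o)$ in $\mathcal G(o,o)$ shows that this is the right hand side.

Now condition on $U_1,U_2$. By the Ray–Knight theorems and additivity, $Z^u$ consists of two independent squared Bessel processes started from $u$ at $o$. The dimension at a point $y>o$ is $2\,\#\{i:U_i>y\}$, and at a point $y<o$ it is $2\,\#\{i:U_i<y\}$. Apply the Markov property at $y_+$ and additivity once more. Given also $\sqrt{Z^u}|_J=\phi$, we find that $\int Z^u\,dm$ is distributed as $T(\phi)$, where $\zeta_i$ is now the entrance time into $J$ from $U_i$.

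Let $y_1\le y_2$ be the points of $J$ nearest to $U_1,U_2$, in increasing order. On $[y_-,y_1]$, $[y_1,y_2]$ and $[y_2,y_+]$ the dimensions are $4$, $2$ and $0$. We multiply the three densities (4.6) and substitute $du=2\phi_-\,d\phi_-$. It follows that on positive paths the measure $\int P(\sqrt{Z^u}|_J\in\cdot\mid U_1,U_2)\,du$ has the $\mathbb W$-density

$$\frac{2\phi(y_1)\phi(y_2)}{\sqrt{\phi_-\phi_+}}\exp\Big(-\frac38\int_J\phi^{-2}\,dz+\frac12\int_{y_1}^{y_2}\phi^{-2}\,dz\Big)\ \ge\ a(\phi).$$

Since $t=\int\ell_t\,dm$, the lemma follows from (4.7) with $\Theta(Z)=\Phi(\int Z\,dm,\sqrt Z|_J)$, after integrating out $U_1$ and $U_2$. $\square$

To pass to a fixed time we need a local limit theorem for $T(\phi)$ with an absolute constant. A one-sided version is enough.

**Lemma 4.4.** *Let $N=\{z_i\}$ be a Poisson process on $(0,\infty)$ whose intensity $n$ satisfies $\int z\,n(dz)<\infty$ and $\int z^2n(dz)=1/2$. Let $e_i$ be standard exponential variables, independent of each other and of $N$. Put*

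$$\xi=\sum_iz_ie_i-\int z\,n(dz),\qquad\rho=\int z^2\min\{1,z\}\,n(dz).$$

*Then, for an absolute constant $C_0$,*

$$P(\xi\in dx)\ge\gamma_\rho(x)\,dx,\qquad\gamma_\rho(x)=\big(\gamma(x)-C_0\,\rho\,e^{-|x|/4}\big)^+ .$$

*Proof.* We may assume that $\rho\le1/32$, since otherwise $\gamma_\rho=0$ for $C_0\ge32$. Consider the events

$$A=\{z_i\le1\text{ for all }i\},\qquad A'=\Big\{\sum_{z_i\le4\rho}z_i^2\ge\tfrac18\Big\}.$$

By Markov's inequality, $\int_{z\le4\rho}z^2n(dz)\ge1/4$. Apply the exponential Chebyshev inequality with parameter $p=1/(16\rho^2)$, and use $1-e^{-x}\ge3x/5$ on $[0,1]$. This gives

$$1-P(A')\le\exp(p/8-3p/20)\le C\rho^4 .$$

For $\omega=\tau+iy$ with $|\tau|\le1/2$, the exponential formula for Poisson processes gives $E[e^{\omega\xi};A]=\exp(\omega^2/2+\mathcal R(\omega))$, where

$$\mathcal R(\omega)=\int_{z\le1}\frac{\omega^3z^3}{1-\omega z}\,n(dz)-\int_{z>1}(1+\omega z+\omega^2z^2)\,n(dz).$$

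Thus $|\mathcal R(\omega)|\le2\rho(1+|\omega|)^3$. In particular $E[e^{\tau\xi};A]\le C$.

From now on let $\tau=\pm1/4$. By the Cauchy–Schwarz inequality, $|E[e^{\omega\xi};A\setminus A']|\le C\rho^2$. For $|y|\le\rho^{-1/3}$ we have $|\mathcal R(\omega)|\le C$, and therefore

$$\big|E[e^{\omega\xi};A\cap A']-e^{\omega^2/2}\big|\le C\rho(1+|y|)^3e^{-y^2/2}+C\rho^2 .$$

For the remaining $y$ we condition on $N$. On $A\cap A'$,

$$\frac{|E[e^{\omega\xi}\mid N]|}{E[e^{\tau\xi}\mid N]}=\prod_i\Big|\frac{1-\tau z_i}{1-\omega z_i}\Big|\le\prod_i\Big(1+\frac{y^2z_i^2}2\Big)^{-1/2}\le\Big(1+\frac{y^2}{128}\Big)^{-4}.$$

In the last step we used that, by concavity, $\log(1+y^2z^2/2)\ge64z^2\log(1+y^2/128)$ for $z\le1/8$. Together, these bounds yield

$$\int\big|E[e^{\omega\xi};A\cap A']-e^{\omega^2/2}\big|\,dy\le C\rho .$$

By Fourier inversion, the measure $P(\{\xi\in\cdot\}\cap A\cap A')$ has a continuous density that differs from $\gamma(x)$ by at most $C\rho e^{-\tau x}$. This holds for both signs of $\tau$, which proves the lemma. $\square$

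By (4.5), the variable $\xi_-(\phi_-^2)+\xi_+(\phi_+^2)$ is distributed as $\sum z_ie_i$ for a Poisson process with intensity $z^{-1}\pi_\phi(dz)$, where $\pi_\phi=\phi_-^2\pi_-+\phi_+^2\pi_+$. Its mean is $\int\phi^2d\bar m-\int_J\phi^2dm$. Its standard deviation $\Sigma$, and the number $\rho$ that belongs to the standardized variable, are given by

$$\Sigma^2=4(\phi_-^2v_-^2+\phi_+^2v_+^2),\qquad\rho=\frac1{\Sigma^2}\int z\min\{1,z/\Sigma\}\,\pi_\phi(dz).$$

For positive $\phi$ define

$$p_t(\phi)=\frac{a(\phi)}\Sigma\,E\,\gamma_\rho\Big(\frac{\int\phi^2d\bar m+\zeta_1+\zeta_2-t}\Sigma\Big), \tag{4.8}$$

and put $p_t(\phi)=0$ for all other $\phi\in C(J)$.

**Lemma 4.5.** *For every $t>0$ we have $P(\sqrt{\ell_t}\,|_J\in d\phi)\ge p_t(\phi)\,\mathbb W(d\phi)$.*

*Proof.* Let $\Phi\ge0$ be bounded and continuous on $C(J)$. Since $\gamma_\rho$ is even, lemmas 4.3 and 4.4 show that $E\,\Phi(\sqrt{\ell_t}|_J)\ge\int\Phi\,p_t\,d\mathbb W$ for almost every $t$. The left hand side is continuous in $t$. The right hand side is lower semicontinuous by Fatou's lemma, because $p_t(\phi)$ is continuous in $t$. So the inequality holds for every $t$. Since $\Phi$ is arbitrary, the inequality between the measures follows. $\square$

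### 4.3 Proof of theorem 3.1: the upper bound

We prove a weighted estimate, which is also needed for the lower bound. Recall the function $g$ from (4.1), and put $\Omega=\exp(|w|/8+\|\beta\|/\theta)$.

**Lemma 4.6.** *If $\kappa\le1$ and $\Delta_1\le1$, then $\mathbb Q[\Omega g]\le C\min\{1,\Delta\}$.*

*Proof.* By (4.2) we have $\mathbb Q\,\Omega^2\le C$. Since $g\le1$, we may assume that $\Delta\le1$. Then $\kappa\le\Delta_3$ by lemma 4.1. Put $\delta=\|\eta\|/\theta$, so that $\delta\le\kappa|w|+\|\beta\|/\theta$. By the Cauchy–Schwarz and Chebyshev inequalities,

$$\mathbb Q[\Omega g;\ \delta>1/2]\le C(\mathbb Q\,\delta^2)^{1/2}\le C(\kappa+\Delta_1)\le C\Delta. \tag{4.9}$$

Now consider an $\eta$ with $\delta\le1/2$, and let $\phi=\theta+\eta$. By the translation invariance of Lebesgue measure, $\mathbb W$ is the image of $v\,dw\otimes\mathbb Q(\beta\in\cdot)$ under the map $(w,\beta)\mapsto\theta+vw+\beta$. So lemma 4.5 gives, $\mathbb Q$-almost surely,

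$$\gamma(w)\,g\le\big(\gamma(w)-v\,p_t(\phi)\big)^+. \tag{4.10}$$

Since $\int\phi^2d\bar m=(\theta+vw)^2+V$, formula (4.8) reads

$$v\,p_t(\phi)=\frac{a(\phi)}{2\theta}\,\chi\;E\,\gamma_\rho\big(\chi(w+D)\big),\qquad\chi=\frac{2v\theta}\Sigma,\qquad D=\frac{v^2w^2+V+\zeta_1+\zeta_2}{2v\theta},$$

where the expectation is over $\zeta_1,\zeta_2$ only.

From $(1-\delta)\theta\le\phi\le(1+\delta)\theta$ we get $(1+\delta)^{-1}\le\chi\le(1-\delta)^{-1}$. Hence

$$\tfrac23\le\chi\le2,\qquad|\chi-1|\le2\delta,\qquad\frac{a(\phi)}{2\theta}\,\chi\ge1-4\delta-\tfrac32\Delta_1^2. \tag{4.11}$$

We also have $\Sigma\ge v\theta$ and $\pi_\phi\le\frac94t\,\pi$. Using $\min\{1,x\}\le2x/(1+x)$ and lemma 4.1, we find that $\rho\le9\,\varepsilon(1/(v\theta))\le\frac92\Delta_3$.

We claim that

$$\gamma_\rho\big(\chi(w+D)\big)\ge\gamma(w)-C(\delta+D+\Delta_3)\,e^{-|w|/6}. \tag{4.12}$$

If $D>1$, the right hand side is negative for $C\ge1$. If $D\le1$, then every point between $w$ and $\chi(w+D)$ has modulus at least $\frac23(|w|-1)$, and the distance between these two points is at most $2\delta|w|+2D$. So (4.12) follows from the mean value theorem for $\gamma$ and the bound on $\rho$.

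Combining (4.10)–(4.12), we obtain on the set $\{\delta\le1/2\}$

$$\gamma(w)\,g\le C\big(\delta+\Delta_1^2+ED+\Delta_3\big)e^{-|w|/6},\qquad ED=\frac\kappa2(w^2+4)+\frac V{2v\theta}.$$

On this set $\|\beta\|\le2\|\eta\|\le\theta$, so $\Omega\le e^{1+|w|/8}$. We multiply by $\Omega$ and integrate with respect to $dw$ and the law of $\beta$. By (4.2), the result is

$$\mathbb Q[\Omega g;\ \delta\le1/2]\le C(\kappa+\Delta_1+\Delta_1^2+\Delta_2+\Delta_3)\le C\Delta .$$

Together with (4.9), this proves the lemma. $\square$

If $\Delta\le1$, then $\Delta_1\le1$, and $\kappa\le1$ by lemma 4.1. So $d_t(I)=\mathbb Q\,g\le C\Delta$. For $\Delta>1$ the upper bound is trivial.

### 4.4 Proof of theorem 3.1: the lower bound

We construct a function whose expectation is at most $1$ under $\mathbb P$, but larger under $\mathbb Q$.

**Lemma 4.7.** *There is an absolute constant $c_1\in(0,1)$ such that, if $\kappa\le1$ and $\Delta_1\le1$,*

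$$c_1\min\{1,\Delta_2+\Delta_3\}-\Delta_1^2\le C\sqrt{\min\{1,\Delta\}\,d_t(I)} .$$

*Proof.* Take $\alpha=1/16$ and $\lambda=\alpha/(2v\theta)$. Let $\varepsilon=\varepsilon(\lambda)$ and let $\nu$ be as in (4.4). Lemma 4.1 gives $\varepsilon\ge\alpha\Delta_3/8$. The measure $\lambda\bar m-\nu$ is nonnegative, with total mass

$$\int\frac{\lambda^2z}{1+\lambda z}\,\pi(dz)=2\lambda^2v^2(1-\varepsilon)=\frac{\alpha^2(1-\varepsilon)}{2t}=\lambda\alpha\kappa(1-\varepsilon). \tag{4.13}$$

With $\Lambda_1=2\theta\int\eta\,d\nu$ and $\Lambda_2=\int\eta^2d\nu$ we therefore have

$$\int(\theta+\eta)^2d\nu-\lambda t=-\tfrac12\alpha^2(1-\varepsilon)+\Lambda_1+\Lambda_2 .$$

So by lemma 4.2, the function

$$H=\exp\big(-\tfrac12\alpha^2(1-\varepsilon)+\Lambda_1\big)\big(1+\min\{1,\Lambda_2\}\big)$$

satisfies $\mathbb PH\le1$. Since $\int\beta\,d\bar m=0$, we can write

$$\Lambda_1=2\theta v\,\nu(J)\,w-2\theta\int\beta\,d(\lambda\bar m-\nu). \tag{4.14}$$

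By (4.13), the coefficient of $w$ lies between $\alpha(1-\alpha\kappa)$ and $\alpha$, and the last term has modulus at most $\alpha^2\|\beta\|/\theta$. Hence $H^2\le4\Omega$. Lemma 4.6 and the Cauchy–Schwarz inequality now give

$$\mathbb QH-1\le\mathbb QH-\mathbb PH\le\mathbb Q[Hg]\le C\sqrt{\min\{1,\Delta\}\,d_t(I)}. \tag{4.15}$$

It remains to bound $\mathbb QH$ from below. Under $\mathbb Q$, the two terms in (4.14) are independent, centered Gaussian variables. Hence

$$\mathbb Q\,e^{\Lambda_1}\ge\exp\big(\tfrac12\alpha^2(1-2\alpha\kappa)\big).$$

Let $q=\mathbb Q\Lambda_2$. By Minkowski's inequality, $\mathbb Q\Lambda_2^2\le3q^2$. The symmetry $\eta\mapsto-\eta$ of $\mathbb Q$ allows us to replace $e^{\Lambda_1}$ by $\cosh\Lambda_1\ge1$ in the next expectation. With the Cauchy–Schwarz inequality we get

$$\mathbb Q\big[e^{\Lambda_1}\min\{1,\Lambda_2\}\big]\ge\mathbb Q\frac{\Lambda_2}{1+\Lambda_2}\ge\frac{q^2}{q+3q^2}\ge\tfrac14\min\{1,q\}.$$

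It follows that

$$\mathbb QH-1\ge\tfrac12\alpha^2\varepsilon-\alpha^3\kappa+\tfrac18\min\{1,q\}. \tag{4.16}$$

By (4.2) and (4.13),

$$q=\nu(J)v^2+\int\mathbb Q\beta(y)^2\,\nu(dy)\ge\frac{\lambda v^2}2+\Big(\lambda k-\frac{\alpha^2L}{2t}\Big)^+=\frac{\alpha\kappa}4+\frac\alpha2\big(\Delta_2-\alpha\Delta_1^2\big)^+ .$$

Each of the last two terms gives a lower bound for $\min\{1,q\}$. Averaging the two bounds, we obtain

$$\min\{1,q\}\ge\frac{\alpha\kappa}8+\frac\alpha4\big(\min\{1,\Delta_2\}-\alpha\Delta_1^2\big).$$

Since $\alpha/64\ge\alpha^3$, the terms containing $\kappa$ make a nonnegative contribution to (4.16). So

$$\mathbb QH-1\ge\frac{\alpha^3}{16}\Delta_3+\frac\alpha{32}\min\{1,\Delta_2\}-\Delta_1^2 .$$

In view of (4.15), the lemma holds with $c_1=\alpha^3/16$. $\square$

To finish the proof of the theorem, suppose first that $I$ is a single point. Then $\Delta_1=\Delta_2=0$, and $v$ is the standard deviation of $\Gamma$ at that point. If $\kappa\le1$, lemmas 4.7 and 4.1 give $d_t(I)\ge c\min\{1,\Delta_3\}\ge c\kappa$. If $\kappa>1$, we use that $\eta_t\ge-\theta$, so that

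$$d_t(I)\ge\mathbb Q(vw<-\theta)\ge\mathbb Q(w<-1).$$

In both cases $d_t(I)\ge c\min\{1,\kappa\}$.

Now let $I$ be arbitrary. Then $d_t(I)\ge d_t(\{x_\pm\})$. Both $\Gamma(y_-)$ and $\Gamma(y_+)$ have standard deviation at least $v$. Their difference has variance $L$, so one of them has standard deviation at least $\sqrt L/2$. The result for a single point therefore implies that

$$d_t(I)\ge c\min\{1,\kappa+\Delta_1\}.$$

This proves the lower bound if $\kappa>1$ or if $\Delta_1\ge\frac12c_1\min\{1,\Delta_2+\Delta_3\}$. In the remaining case lemma 4.7 applies, and its left hand side is at least

$$\tfrac12c_1\min\{1,\Delta_2+\Delta_3\}\ge\tfrac14c_1\min\{1,\Delta\}.$$

So again $d_t(I)\ge c\min\{1,\Delta\}$, and theorem 3.1 is proved.

### 4.5 Proof of corollary 3.3

Part (i) follows from theorem 3.1 and the identity $G_t=R_t+R_t^2/(4\theta)$.

For (ii) and (iii) it then suffices to compare $G+G^2/(4\theta)$ with $G$. Since $G=2(vw+\beta)\circ S$ on $I$, their uniform distance is at most

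$$U=2\big(v^2w^2+\|\beta\|^2\big)/\theta .$$

By (4.2) we have $EU\le C(v^2+L)/\theta$, which gives (ii).

The distribution functions of the two norms differ at $z$ by at most $P(|\,\|G\|-z|\le U)$. The norm $\|G\|$ equals either $2(vw+\max\beta)$ or $-2(vw+\min\beta)$. Fix $\beta$ and an integer $j\ge0$. The values of $w$ with $j\le|w|<j+1$ and $|\,\|G\|-z|\le U$ then lie in two intervals, each of length at most $2(v^2(j+1)^2+\|\beta\|^2)/(v\theta)$. At these values the density of $w$ is at most $\gamma(j)$. Summing over $j$ and integrating over $\beta$ gives the bound $C(v^2+L)/(v\theta)$, and hence (iii).

For (iv) we use the quadratic variation of local time in the space variable ([14], theorem VI.1.21). Along partitions of $J$ with mesh tending to $0$, the sums of squared increments of $\ell_t$ converge in probability to $4\int_J\ell_t(y)\,dy$. So along a subsequence of partitions, the function $\varphi=G_t\circ S^{-1}=(\ell_t-t)/\theta$ almost surely has quadratic variation

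$$4L+\frac4\theta\int_J\varphi(y)\,dy .$$

Along a further subsequence, $\varphi=G\circ S^{-1}$ almost surely has quadratic variation $4L$, while its integral over $J$ is almost surely nonzero. The two laws are therefore carried by disjoint Borel sets.
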